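# Safe Data Collection with Partial Feedback: The Optimal Batch Size and Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender learns whether an applicant repays only by granting the loan, and it can tolerate only a small fraction of defaults each year. Keswani, Mehrotra, and Celis (2024) showed how to collect data under such a false discovery rate (FDR) constraint while converging to the best constrained classifier. Their batch size and number of iterations are each at least linear in the size of the feature domain.

We remove the domain size and determine the optimal dependence on the remaining parameters. Let $\alpha$ be the FDR level and $d$ the VC dimension. Suppose the initial classifier accepts a $\lambda$ fraction of individuals with FDR $\alpha-\kappa$. Then batches of size $n=O(\alpha\log(1/\delta)/(\lambda\kappa^2))$ suffice to control each batch's realized false discovery proportion with probability $1-\delta$. An exactly feasible, $\varepsilon$-optimal randomized classifier is found after

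$$
O\left(\frac{\alpha\,(d+\log(1/\delta))}{(\varepsilon\lambda\kappa)^2\,n}\cdot\max\left\{1,\ \frac{\alpha\log(1/\delta)}{(\lambda\kappa)^2\,n}\right\}\right)
$$

iterations, plus a start-up cost independent of $\varepsilon$. We prove lower bounds matching both expressions up to universal constants, and we give group-wise guarantees.

## 1 Introduction

In lending, hiring, and pretrial release, outcomes are recorded only for people who receive a positive decision. A classifier trained on these records knows little about those whom its predecessors rejected. Correcting this requires exploration: the institution must accept some individuals whose outcomes it cannot yet predict.

Exploration produces false positives. Consider a bank that receives $n$ applications a year and needs at most an $\alpha$ fraction of each year's loans to default. If its current rule is slightly safer than required, the difference can pay for exploratory loans. This budget must also absorb the random fluctuation in that year's defaults.

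Keswani, Mehrotra, and Celis [13] formalized this problem on a finite domain $D$. Their feasibility and convergence results (Theorems 4.1 and 4.3 there) take batches of size $|D|\cdot\mathrm{poly}(1/\lambda,1/\varepsilon)\cdot\log(|D|/\delta)$, with other parameters fixed. Convergence also takes at least as many iterations as there are feature vectors. Both quantities are exponential in the number of features, even for linear classifiers. *How large must a batch be for safe exploration to be possible, and how many such batches does learning require?*

### 1.1 Our Contributions

We answer both questions on arbitrary domains, without realizability or smoothness assumptions. Write $\Delta=\lambda\kappa$ and $L=\ln(2/\delta)$.

We show that $n\ge 40\alpha L/(\lambda\kappa^2)$ suffices for safety, whatever the hypothesis class (Theorem 4.1). We then bound the number of iterations needed to find a near-optimal classifier with FDR at most $\alpha$ (Theorem 4.2). The leading term has no extraneous logarithmic factors. A variant approximates every feasible classifier on all groups at once (Theorem 4.3).

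Matching lower bounds (Theorem 4.4) identify a critical batch size of order $\alpha L/\Delta^2$. Below it, the optimal number of iterations scales as $n^{-2}$. Above it, the number scales as $n^{-1}$, and the leading term of the total sample size is $\Theta(\alpha(d+L)/(\varepsilon\Delta)^2)$. A learner that sees every label and has no safety requirement needs just as many samples.

### 1.2 Related Works

The model is from [13], whose convergence theorem treats the case $\kappa=\varepsilon$. Bechavod et al. [3] enforce approximate error-rate parity in every round under the same feedback. They begin by accepting everyone, which an FDR constraint forbids. Gu et al. [8] control FDR under partial feedback and prove regret bounds under smoothness assumptions. Their control is asymptotic and cumulative, whereas ours holds for each finite batch.

Mixing with a strictly feasible baseline is standard in constrained bandits [14]. Hu, Simchi-Levi, and Azizan [11] treat realizable nonlinear models with a constraint at each context. Zuo and Stradi [18] obtain regret with optimal dependence on the margin, up to logarithms, in tabular MDPs. They also improve the baseline safely, as one step of our algorithm does. These works constrain expected costs, so the critical batch size does not arise in them.

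Our exploration step adapts the variance-controlling designs of Dudík et al. [7] and the coordinate method of Agarwal et al. [1]. Using a power potential to remove a logarithm goes back to Audibert and Bubeck [2], and adding a small logarithmic barrier to Bubeck, Cohen, and Li [5]. Section 6 discusses further work.

## 2 Model and Classification

Individuals $(X,Y)\in\mathcal X\times\{0,1\}$ are drawn from an unknown distribution $\mu$. The features $X$ include a protected attribute $Z\in[p]$. The class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ is pointwise measurable and has VC dimension $d\ge1$.

A *policy* $g:\mathcal X\to[0,1]$ accepts $x$ with probability $g(x)$. Its selection rate is $m(g)=\mathbb E[g(X)]$.

**Definition 2.1 (Utility).** Given payoffs $\gamma_{ij}\in[0,1]$, let
$$\mathrm{Util}(g)=\mathbb E\big[g(X)\gamma_{1Y}+(1-g(X))\gamma_{0Y}\big].$$
Let $\mathrm{Util}(g,z)$ be the same expectation conditioned on $Z=z$.

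After an affine rescaling, this covers the utilities of [13], including accuracy and revenue.

### 2.1 False Discovery Rate and the Offline Optimum

Let $\alpha\in(0,1)$ and $W=Y-(1-\alpha)$.

**Definition 2.2 (Slack and feasibility).** The *slack* of $g$ is $s(g)=\mathbb E[g(X)W]$. The policy is *feasible* if $s(g)\ge0$, that is, if $\Pr[Y=0\mid\text{accepted}]\le\alpha$.

Since $W\le\alpha$ and $W^2\le|W|\le2\alpha-W$,
$$
s(g)\le\alpha\, m(g),\qquad \mathbb E[gW^2]\le2\alpha\, m(g)-s(g).\tag{1}
$$
The benchmark is $\mathrm{OPT}=\sup\{\mathrm{Util}(f):f\in\mathcal F,\ s(f)\ge0\}$.

### 2.2 Iterative Model

In each iteration, $n$ new i.i.d. individuals arrive. The institution sees their features, accepts a subset, and sees the labels of that subset. The *false discovery proportion* $\mathrm{FDP}_t$ is the fraction of those accepted in iteration $t$ who have $Y=0$. It is zero if nobody is accepted.

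**Assumption 2.3.** The institution knows $\lambda\in(0,1]$, $\kappa\in(0,\alpha]$, and a classifier $f_0$ with $m(f_0)\ge\lambda$ and FDR at most $\alpha-\kappa$.

Thus $s(f_0)\ge\kappa\, m(f_0)\ge\Delta$. Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Definition 2.4 (Safety and success).** An algorithm is *safe* if $\Pr[\mathrm{FDP}_t>\alpha]\le\delta$ for every $t$. It *succeeds in $T$ iterations* if it then outputs a policy that, with probability at least $1-\delta$, is feasible and has utility at least $\mathrm{OPT}-\varepsilon$. Both properties must hold for every instance satisfying Assumption 2.3.

We use the notation
$$
n_\star=\frac{40\alpha L}{\Delta^2},\qquad \rho=\min\Big\{1,\frac n{n_\star}\Big\},\qquad \ell=\ln\frac8\Delta,\qquad \Lambda=\frac{\ell^{15}}{\alpha^6}.
$$
We write $u_-=\max\{-u,0\}$, and $\widehat{\mathbb E}$ denotes a sample average. The algorithm uses two sufficiently large universal constants $C_1,C_2$. In the estimates of Section 5, $C$ denotes universal constants that do not depend on these two.

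## 3 Our Framework

The algorithm builds an exploration policy, collects a final sample with it, and then repairs each plausible classifier so that it becomes feasible.

**Requests.** All data are obtained by *requesting $N'$ observations under a policy $q$*. A request takes $\lceil4N'/(\rho n)\rceil$ iterations. During these, each individual independently enters a trial with probability $\rho/2$ and is classified by $q$. Everyone else is classified by $f_0$. The request returns $(X,A,AY)$ for the first $N'$ trial members, where $A$ indicates acceptance. These observations are i.i.d., with $\Pr[A=1\mid X,Y]=q(X)$.

**Exploration.** Let $\tau=2^{-J}$ be the largest power of two not exceeding $\alpha^2/\ell^4$. Note that $\tau\le1/16$. The algorithm keeps a baseline $b$ and a power of two $\theta\in(\Delta/2,\alpha]$, intended to satisfy $s(b)\ge\theta$. Set
$$
\beta=\tau\theta,\qquad K=\frac{13}{\tau^2},\qquad R=\log_2\frac2\beta,\qquad N_\theta=\Big\lceil\frac{C_1\ell^2(d+L)}{\beta}\Big\rceil .
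$$
It also keeps exploration rates $\pi:\mathcal X\to[\theta,1]$, which determine
$$
q=\frac{\pi+11b}{12},\qquad B_\pi(h)=\mathbb E[h\,\psi(\pi)],\qquad\text{where}\quad \psi(u)=\theta\Big(u^{-3/4}+\frac1{\ell u}\Big).
$$
The bonus $B_\pi(h)$ is large when $h$ accepts people who are rarely explored. The *cells* of $\pi$ are
$$
D_j=\{2^{-j-1}<\pi\le2^{-j}\}\quad(0\le j<J),\qquad D_J=\{\pi\le\tau\}.
$$
A *piece* is a function $h=f\mathbf 1_{D_j}$ with $f\in\mathcal F$ and $j\ge1$.

> **Procedure Explore$(b,\theta)$.** Set $\pi\equiv\theta$. Run at most $K$ *stages*, each as follows.
>
> 1. Compute the cells of the current $\pi$. Keep them fixed during the stage.
> 2. For *rounds* $r=1,\dots,R$:
>    - (a) Request $N_\theta/\theta$ observations under the current $q$. For the rest of the round, fix $\underline s(h)=\widehat{\mathbb E}[h\,(AW/q-\psi(\pi)/8)]-\beta/2$.
>    - (b) From $N_\theta$ unused stored feature vectors and the current $\pi$, form $\underline B(h)=\frac34\widehat{\mathbb E}[h\,\psi(\pi)]-\beta/2$.
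>    - (c) If no piece has $\underline s(h)+\underline B(h)\ge\beta$, end the round. Otherwise choose such a piece and update $\pi\leftarrow\pi+\beta h$. If this is update number $1/\theta$ of the stage, the stage is *full* and ends immediately. If not, return to (b).
> 3. If the stage is not full, return the *design* $(\pi,D_0,\dots,D_J)$.
>
> If all $K$ stages are full, return $\pi$ as a *new baseline*.

**Repair.** Given a design, an accuracy $\eta\le\tau$, and a new sample under its policy $q$, define for each $f\in\mathcal F$
$$
h_j=f\mathbf 1_{D_j},\qquad \hat s_j=\widehat{\mathbb E}[h_jAW/q],\qquad \hat\sigma_j=(\hat s_j)_-,
$$
$$
a_j=\eta\theta\,2^{5j/8},\qquad a_j'=\eta\tau^{-3/4}\sqrt{\beta(\hat\sigma_j+\beta)}.
$$
The confidence radii are $r_0=a_0$, $r_J=a_J'$, and $r_j=\min\{a_j,a_j'\}$ otherwise. The plausible classifiers are
$$
\widehat{\mathcal F}=\Big\{f\in\mathcal F:\ \sum_j\hat s_j\ge-\frac\alpha2\ \text{ and }\ \sum_j(\hat s_j+r_j)\ge0\Big\}.
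$$
Call $j$ *heavy* if $j\ge1$ and $\hat\sigma_j\ge\beta$. For heavy $j$,
$$
\frac{r_j}{\hat\sigma_j}\le\eta\tau^{-3/4}\sqrt{\frac{2\beta}{\hat\sigma_j}}\le\sqrt2\,\eta\tau^{-3/4}<1.\tag{2}
$$
Put $w_j=(\hat\sigma_j-r_j)/(\hat\sigma_j+r_j)$ for heavy $j$, and $w_j=1$ otherwise. The *repair* of $f$ is the policy
$$
\tilde f=(1-10\eta)\sum_jw_jh_j+10\eta\, b .
$$

> **Algorithm 1.** Let $\eta=\min\{\tau,\varepsilon/2500\}$ and $N=\lceil C_2\alpha(d+L)/(\eta\Delta)^2\rceil$.
>
> 1. Request $\sum_\theta K(R+1/\theta)N_\theta$ observations under $f_0$ and store their features. The sum is over powers of two in $(\Delta/2,\alpha]$.
> 2. Set $b=f_0$, and let $\theta$ be the largest power of two not exceeding $\Delta$.
> 3. Run Explore$(b,\theta)$. Whenever it returns a new baseline, replace $b$ by it, double $\theta$, and run Explore again.
> 4. Given the design, request $N$ observations under $q$. Choose $f\in\widehat{\mathcal F}$ maximizing $\widehat{\mathrm{Util}}(f)=\widehat{\mathbb E}[\gamma_{f(X),Y}A/q]$, and output $\tilde f$.
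>
> If a request has too few trial members, $\theta$ exceeds $\alpha$, or $\widehat{\mathcal F}$ is empty, stop and output $f_0$.

## 4 Theoretical Results

Theorems 4.1–4.3 suppose that Assumption 2.3 holds and that
$$n\ge\lambda n_\star=\frac{40\alpha L}{\lambda\kappa^2}.$$

**Theorem 4.1 (Feasibility with dimension-free batches).** *Algorithm 1 is safe. Moreover, with probability at least $1-\delta$, all the policies it deploys are feasible.*

The proof of the feasibility theorem in [13] bounds the FDP by $\alpha+O(\varepsilon)$ when $f_0$ has FDR $\alpha$. Theorem 4.1, applied at level $\alpha+\varepsilon$ with $\kappa=\varepsilon$, gives this with $n=O(L/(\lambda\varepsilon^2))$.

**Theorem 4.2 (Convergence to the offline optimum).** *Algorithm 1 succeeds in*
$$
T=O\left(\frac{d+L}{\Delta^2\rho n}\Big(\frac{\alpha}{\varepsilon^2}+\Lambda\Big)+\Lambda\right)
$$
*iterations. The implied constant is universal.*

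A slightly larger final sample gives an approximation at every point, and hence on every group.

**Theorem 4.3 (Fairness: group-wise convergence).** *Suppose each group has probability at least $\nu$. With suitable $\eta$ and $N$, Algorithm 1 remains safe and uses*
$$
O\left(\frac1{\varepsilon^2\rho n}\Big(\frac{\Lambda(d+L)}{\Delta^2}+\frac{d+L+\ln p}{\Delta\nu}\Big)+\Lambda\right)
$$
*iterations. With probability at least $1-\delta$:*

1. *Every feasible $f\in\mathcal F$ lies in $\widehat{\mathcal F}$. For every $f\in\widehat{\mathcal F}$, the repair is feasible and $\sup_x|\tilde f(x)-f(x)|\le\varepsilon$. In particular, $\mathrm{Util}(\tilde f,z)\ge\mathrm{Util}(f,z)-\varepsilon$ for all $z$.*
2. *Let $\Phi$ be any function of the $p$ group utilities that is 1-Lipschitz in the maximum norm. From the same data one can select a feasible policy whose $\Phi$-value is at least that of every feasible $f\in\mathcal F$, minus $3\varepsilon$.*

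Taking $\Phi(u)=\min_z(u_z-v_z)$ reaches any attainable vector $v$ of group utilities, including that of an optimal classifier. Some such choice of target is needed, because a feasible output cannot always match an *unknown* optimal classifier on every group (Remark 5.5).

Our last result shows that Theorems 4.1 and 4.2 are tight.

**Theorem 4.4 (Lower bounds).** *Let $\mathcal F$ be any class of VC dimension $d\ge3$, and let the utility be accuracy. Suppose $\alpha\le1/4$, $\kappa\le\alpha/8$, $\lambda\le1/2$, $\varepsilon\le2^{-10}$, and $\delta\le1/16$. There is a universal $c>0$ such that:*

1. *Every algorithm that succeeds in $T$ iterations has $nT\ge c\,\alpha(d+L)/(\varepsilon\Delta)^2$, even if it sees all labels and is not safe.*
2. *If $n\ge\lambda n_\star$ and $\delta\le\lambda^2$, every safe algorithm that succeeds in $T$ iterations has $T\ge c\,\alpha(d+L)/(\varepsilon^2\Delta^2\rho n)$.*
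3. *If $n\le\lambda n_\star/640$ and $\delta\le\alpha^2$, there is an instance on which every safe algorithm, in each iteration, rejects the entire batch with probability at least $1-311\sqrt\delta$.*

Under the conditions of part 2, the optimal number of iterations is therefore
$$
\Theta\left(\frac{\alpha(d+L)}{\varepsilon^2\Delta^2n}\max\Big\{1,\frac{n_\star}n\Big\}\right),
$$
provided that $\varepsilon^2\le\alpha/\Lambda$ and this expression is $\Omega(\Lambda)$. The second proviso follows from the first when $n\le n_\star$. Without either proviso, the bounds match within a factor $O(\Lambda)$, which is polylogarithmic in $1/\Delta$ for fixed $\alpha$.

**Key proof technique.** Mixing with the baseline turns an error $u$ in estimated slack into a utility loss $u/\Delta$. Uniform exploration is guaranteed to be affordable only at a rate of order $\Delta$, which leads to $(d+L)/(\varepsilon^2\Delta^3)$ observations. Explore improves on this by ensuring that a rarely explored piece has either a negligible bonus or clearly negative slack. In the first case its slack is easy to estimate. In the second, the estimation error can be offset by accepting slightly less of that piece. On cell $j$ the error grows at most as $2^{5j/8}$, while the slack recovered per unit of rejected mass grows as $2^{3j/4}$. The utility losses thus form a geometric series, and no logarithm appears.

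## 5 Proofs

### 5.1 A Generalization Bound

**Lemma 5.1.** *Take $N'$ i.i.d. copies of $(X,\xi)$ with $|\xi|\le M$. Let $v>0$, $\delta'\in(0,1)$, and $\Gamma=d\ln(e+\mathbb E[\xi^2]/v)+\ln(1/\delta')$. With probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies*
$$
\big|\widehat{\mathbb E}[f\xi]-\mathbb E[f\xi]\big|\le C\left(\sqrt{\frac{(\mathbb E[f\xi^2]+v)\Gamma}{N'}}+\frac{M\Gamma}{N'}\right).
$$

*Proof.* Let $\Sigma=\mathbb E[\xi^2]$, which we may assume is positive. We use three published results.

- For every probability measure $Q$, the class $\{f\xi\}$ has $L^2(Q)$ packing number at most $(C/u)^{2d}$ at scale $u\|\xi\|_{L^2(Q)}$, for $u\le1$. This is Haussler's bound [9] for the measure proportional to $\xi^2Q$.
- Let $S_\varsigma$ be the supremum of the deviation over those $f$ with $\mathbb E[f\xi^2]\le\varsigma$, where $\varsigma\le\Sigma$. Given the packing bound, Corollary 5.1 of [6] yields $\mathbb E S_\varsigma\le C(\sqrt{\varsigma G/N'}+MG/N')$, with $G=d\ln(e\Sigma/\varsigma)$.
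- By Bousquet's inequality [4], $S_\varsigma\le2\,\mathbb E S_\varsigma+C(\sqrt{\varsigma x/N'}+Mx/N')$ with probability at least $1-e^{-x}$.

Apply these with $\varsigma=\min\{2^iv,\Sigma\}$ for $0\le i\le I=\lceil\log_2(1+\Sigma/v)\rceil$ and $x=\ln((I+1)/\delta')$. Both $G$ and $x$ are at most $C\Gamma$. For each $f$, one of these values satisfies $\mathbb E[f\xi^2]\le\varsigma\le2(\mathbb E[f\xi^2]+v)$. A union bound finishes the proof. ∎

### 5.2 Proof of Theorem 4.1

We repeatedly use the bounds
$$
q\ge\frac\pi{12}\ge\frac\theta{12},\qquad \psi(\pi)\le2,\qquad \mathbb E[h/q]\le\frac{12\ell}{\theta}B_\pi(h).\tag{3}
$$
Since $\alpha\ge\Delta$, we also have $\ln(1/\tau)\le C\ell$.

**Lemma 5.2.** *There is an event $\mathcal E$ of probability at least $1-\delta/8$ on which every estimate formed in Explore satisfies, for all pieces $h$,*
$$
s(h)-\tfrac14B_\pi(h)-\beta\le\underline s(h)\le s(h),\qquad \tfrac12B_\pi(h)-\beta\le\underline B(h)\le B_\pi(h).
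$$
*Here $\pi$ denotes the rates at the time the estimate is formed.*

*Proof.* Each estimate uses a sample independent of the current $b$, $\pi$, and cells. There are at most $e^{C\ell}$ pairs of an estimate and a cell. Apply Lemma 5.1 to each pair with $\delta'=e^{-C\ell}\delta/8$. In both applications below, $\Gamma\le C\ell(d+L)$. Write $B=B_\pi(h)$.

For $\underline s$, take $\xi=\mathbf 1_{D_j}(AW/q-\psi(\pi)/8)$, $M=13/\theta$, and $v=\ell\beta/\theta$. Then $\mathbb E[f\xi]=s(h)-B/8$, and (3) gives $\mathbb E[f\xi^2]\le25\ell B/\theta$. The sample size gives $\Gamma/N'\le C\beta\theta/(C_1\ell)$. For large $C_1$, the deviation is therefore at most
$$
C\big(\sqrt{(B+\beta)\beta/C_1}+\beta/C_1\big)\le(B+\beta)/8 .
$$
For $\underline B$, take $\xi=\mathbf 1_{D_j}\psi(\pi)$, $M=2$, and $v=\beta$. Now $\mathbb E[f\xi]=B$, $\mathbb E[f\xi^2]\le2B$, and $\Gamma/N'\le C\beta/C_1$. The deviation is again at most $(B+\beta)/8$. Substituting into the definitions gives the four inequalities. ∎

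**Lemma 5.3.** *Throughout a stage, $\theta\le\pi\le1$, $\pi\le2^{1-j}$ on $D_j$, and $\pi>2^{-j-1}$ on $D_j$ for $j<J$. If $s(b)\ge\theta$, then on $\mathcal E$:*

1. *$s(q)\ge0$ throughout Explore$(b,\theta)$.*
2. *A returned baseline has slack at least $2\theta$.*
3. *A returned design satisfies $B_\pi(h)\le13(s(h)_-+\beta)$ for every piece $h$.*

*Proof.* A stage never decreases $\pi$, leaves it unchanged on $D_0$, and raises it by at most $\beta/\theta=\tau\le2^{-j}$ on any other cell $D_j$. This proves the first sentence.

Consider the potential
$$
\Psi(\pi)=s(\pi)+2\,\mathbb E\int_\theta^{\pi(X)}\psi(u)\,du .
$$
Since $\int_\theta^1\psi\le4\theta+\theta\ln(1/\theta)/\ell\le5\theta$, we have $s(\pi)\ge\Psi(\pi)-10\theta$. Initially $\Psi\ge-\theta$.

Because $\beta\le\pi$, we have $\psi\ge\psi(2\pi)\ge\psi(\pi)/2$ on $[\pi,\pi+\beta]$. Each update therefore raises $\Psi$ by at least
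$$
\beta\big(s(h)+B_\pi(h)\big)\ge\beta\big(\underline s(h)+\underline B(h)\big)\ge\beta^2 .
$$
Thus $s(\pi)\ge-11\theta$ at all times, which gives part 1.

A full stage raises $\Psi$ by at least $\beta^2/\theta=\tau^2\theta$. After $K$ full stages, $\Psi\ge12\theta$, which gives part 2.

For part 3, fix a piece $h$ of the last stage. Let $B_r$ and $B_{r+1}$ be its bonuses at the start and end of round $r$. The stopping rule and Lemma 5.2 give
$$
s(h)-\tfrac14B_r+\tfrac12B_{r+1}-2\beta<\beta .
$$
Hence $B_{r+1}\le B_r/2+2s(h)_-+6\beta$. Since $2^{-R}B_1\le2^{1-R}=\beta$, iterating gives $B_{R+1}\le4s(h)_-+13\beta$. ∎

*Proof of Theorem 4.1.* By Lemma 5.3 and induction over the calls to Explore, on $\mathcal E$ we always have $s(b)\ge\theta$, and every requested policy is feasible.

Suppose a batch is classified by a policy $g$ with $s(g)>0$. Its FDP exceeds $\alpha$ exactly when $\sum_iA_iW_i<0$. The summands have mean $s(g)$ and fall below it by at most 1. By (1), their second moment is at most $2\alpha m(g)$. Bernstein's inequality and (1) give
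$$
\Pr[\mathrm{FDP}>\alpha]\le\exp\Big(-\frac{n\,s(g)^2}{4\alpha m(g)+2s(g)/3}\Big)\le\exp\Big(-\frac{n\,s(g)^2}{5\alpha\, m(g)}\Big).\tag{4}
$$
Condition on a history for which the requested policy $q$ is feasible. The deployed policy $g=(1-\rho/2)f_0+(\rho/2)q$ has $s(g)\ge\kappa\, m(f_0)/2$ and $m(g)\le m(f_0)+\rho$. The function $u^2/(u+\rho)$ is increasing, and $\lambda+\rho\le2n/n_\star$. So the exponent in (4) has magnitude at least
$$
\frac{n\Delta^2}{20\alpha(\lambda+\rho)}\ge\frac{n_\star\Delta^2}{40\alpha}=L.
$$
Therefore $\Pr[\mathrm{FDP}_t>\alpha]\le\delta/8+\delta/2$. ∎

### 5.3 Proof of Theorem 4.2

**Lemma 5.4.** *Fix a design and baseline obtained on $\mathcal E$. Let $\eta\le\tau$ and $N\ge C_2\alpha(d+L)/(\eta\Delta)^2$. With probability at least $1-\delta/4$ over the final sample, all utility estimates are accurate to within $\eta$, every feasible $f\in\mathcal F$ lies in $\widehat{\mathcal F}$, and every $f\in\widehat{\mathcal F}$ satisfies*
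$$
s(\tilde f)\ge0,\qquad \mathbb E|\tilde f-f|\le2400\eta,\qquad \sup_x|\tilde f(x)-f(x)|\le13\eta/\tau .
$$

*Proof.* Since $\theta>\Delta/2$,
$$
\frac{d+L}{N}\le\frac{4\eta^2\theta^2}{C_2\alpha}.\tag{5}
$$

**Step 1 (Coarse estimates).** Apply Lemma 5.1 with $\xi=AW/q$ and $M=v=12/\theta$. Here $\Gamma\le C(d+L)$, so (5) and $\theta\le\alpha$ give $\Gamma/(\theta N)\le C\eta^2/C_2$. Except with probability $\delta/16$, all $f$ satisfy
$$
\Big|\sum_j\hat s_j-s(f)\Big|\le\eta\le\alpha/2.\tag{6}
$$
The same argument applies to the two terms of $\gamma_{f(X),Y}=f(X)(\gamma_{1Y}-\gamma_{0Y})+\gamma_{0Y}$. It gives the claim on utilities, with another failure probability of $\delta/16$.

**Step 2 (The radii $a_j$).** For $j<J$, take $\xi=\mathbf 1_{D_j}AW/q$ and $M=24\cdot2^j$. By Lemma 5.3, $1/q\le M$ on $D_j$. If $s(f)\ge-\alpha$, then (1) and $s(q)\ge0$ give
$$
\mathbb E[f\xi^2]\le M\,\mathbb E[fW^2]\le3\alpha M,\qquad \mathbb E[\xi^2]\le M^2\,\mathbb E[qW^2]\le2\alpha M^2 .
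$$
Use $v=\alpha M$ and $\delta'=2^{-j-5}\delta$, so that $\Gamma\le C(j+1)(d+L)$. By (5), $2^j\eta\le1$, and $\theta\le\alpha$, all such $f$ satisfy
$$
|\hat s_j-s(h_j)|\le C\eta\theta\left(\sqrt{\frac{2^j(j+1)}{C_2}}+\frac{j+1}{C_2}\right)\le a_j .
$$
The failure probabilities sum to at most $\delta/16$.

**Step 3 (The radii $a_j'$).** For $j\ge1$, let $\sigma_j=s(h_j)_-$. Take the same $\xi$, with $M=12/\theta$, $v=\ell\beta/\theta$, and $\delta'=\delta/(16J)$. Then $\Gamma\le C\ell(d+L)$. By (3) and Lemma 5.3, $\mathbb E[f\xi^2]\le156\ell(\sigma_j+\beta)/\theta$. Hence, for every $f$,
$$
|\hat s_j-s(h_j)|\le C\eta\sqrt{\frac{\ell^2\theta(\sigma_j+\beta)}{C_2\alpha}}+\frac{C\ell\eta^2\theta}{C_2\alpha}\le\frac12\eta\tau^{-3/4}\sqrt{\beta(\sigma_j+\beta)} .
$$
The last inequality uses $\ell^2/\alpha\le\tau^{-1/2}$, $\theta=\beta/\tau$, and $\eta\le\tau$. The right side is at most $(\sigma_j+\beta)/2$. Since $u\mapsto u_-$ is 1-Lipschitz,
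$$
\sigma_j+\beta\le2(\hat\sigma_j+\beta).\tag{7}
$$
Substituting (7) back shows that the deviation is at most $a_j'$.

We now have $|\hat s_j-s(h_j)|\le r_j$ for all $j$ whenever $s(f)\ge-\alpha$. Together with (6), this places every feasible $f$ in $\widehat{\mathcal F}$. By (6), every $f\in\widehat{\mathcal F}$ has $s(f)\ge-\alpha$, so its radii are valid. Fix such an $f$.

**Step 4 (Feasibility of the repair).** If $j$ is heavy, then
$$
s(w_jh_j)\ge-w_j(\hat\sigma_j+r_j)=\hat s_j+r_j .
$$
Otherwise $s(w_jh_j)\ge(\hat s_j+r_j)-2r_j$. We have $r_0=\eta\theta$, and each non-heavy $j\ge1$ has $r_j\le\sqrt2\,\eta\theta\tau^{1/4}$. Since $\sqrt2\,J2^{-J/4}\le4$, the non-heavy radii sum to at most $5\eta\theta$.

By the definition of $\widehat{\mathcal F}$, it follows that $s(\sum_jw_jh_j)\ge-10\eta\theta$. As $s(b)\ge\theta$, we obtain $s(\tilde f)\ge0$.

**Step 5 (Size of the repair).** Let $j$ be heavy and put $m_j=m(h_j)$. Since $\pi\le2^{1-j}$ on $D_j$, Lemma 5.3 and (7) give
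$$
\tfrac12\theta\,2^{3j/4}m_j\le B_\pi(h_j)\le26(\hat\sigma_j+\beta)\le52\hat\sigma_j .
$$
Thus $m_j/\hat\sigma_j\le104\cdot2^{-3j/4}/\theta$. Also $1-w_j\le2r_j/\hat\sigma_j$. For $j<J$, this yields
$$
(1-w_j)m_j\le2a_jm_j/\hat\sigma_j\le208\,\eta\,2^{-j/8}.
$$
For $j=J$, use (2) and $m_J\le\sqrt{m_J}$ to get
$$
(1-w_J)m_J\le2\eta\tau^{-3/4}\sqrt{2\beta m_J/\hat\sigma_J}\le2\eta\tau^{-3/4}\sqrt{208\,\tau^{7/4}}\le29\eta .
$$
Mixing with $b$ changes each value by at most $10\eta$, and $\sum_{j\ge1}2^{-j/8}<11.1$. Hence $\mathbb E|\tilde f-f|\le2400\eta$. Finally, (2) gives $|\tilde f-f|\le10\eta+2\sqrt2\,\eta\tau^{-3/4}\le13\eta/\tau$ everywhere. ∎

*Proof of Theorem 4.2.* There are $O(\ell)$ values of $\theta$, and $R=O(\ell)$. The number of requests is therefore $O(\ell^2/\tau^2)=O(\Lambda)$.

The requests before the last have total size
$$
O\Big(\sum_\theta\frac{KRN_\theta}{\theta}\Big)=O\Big(\frac{\ell^3(d+L)}{\tau^3\Delta^2}\Big)=O\Big(\frac{\Lambda(d+L)}{\Delta^2}\Big).
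$$
The last has size $N=O\big((d+L)\Delta^{-2}(\alpha/\varepsilon^2+\Lambda)\big)$. Summing $\lceil4N'/(\rho n)\rceil$ over the requests gives the stated $T$.

A request of size $N'$ has at least $2N'$ trial members in expectation, so it falls short with probability at most $e^{-N'/4}$. Every request has $N'\ge\min\{C_1,C_2\}\,\ell L$. A union bound shows that some request falls short with probability at most $\delta/8$.

On $\mathcal E$ we have $\theta\le s(b)\le\alpha$, so the algorithm reaches a design unless a request falls short. On the event of Lemma 5.4, its output is feasible and has utility at least $\mathrm{OPT}-2\eta-2400\eta\ge\mathrm{OPT}-\varepsilon$. The total failure probability is at most $\delta/2$. ∎

### 5.4 Proof of Theorem 4.3

Take $\eta=\varepsilon\tau/13$ and
$$
N=\left\lceil C_2\Big(\frac{\alpha(d+L)}{\eta^2\Delta^2}+\frac{d+L+\ln p}{\varepsilon^2\Delta\nu}\Big)\right\rceil .
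$$
The safety proof does not depend on $\eta$ or $N$, and iterations are counted as above. Part 1 follows from Lemma 5.4.

Except with probability $pe^{-\nu N/8}\le\delta/8$, every group has at least $\nu N/2$ observations in the final sample. Given the group memberships, those of group $z$ are i.i.d. from its conditional law. Estimate $\mathrm{Util}(f,z)$ by averaging $\gamma_{f(X),Y}A/q$ over them. Lemma 5.1 with $M=v=24/\Delta$, applied as in Step 1, shows that all these estimates are within $\varepsilon$, except with probability $\delta/8$.

Choose $f\in\widehat{\mathcal F}$ maximizing $\Phi$ of the estimates, and output $\tilde f$. Estimation loses at most $2\varepsilon$ and the repair at most $\varepsilon$. ∎

### 5.5 Proof of Theorem 4.4

**The instances.** Let $k=\lfloor(d-1)/2\rfloor\ge d/4$. Choose shattered points $x_0$ and $x_{i,+},x_{i,-}$ for $i\in[k]$. Let $f_0\in\mathcal F$ accept only $x_0$ among them. Give $x_0$ mass $\lambda$ and each other point mass $(1-\lambda)/(2k)$.

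Put $a=2\Delta/(1-\lambda)\le4\Delta\le1/16$ and $\zeta=1024\varepsilon\le1$. For $\omega\in\{+,-\}^k$, define $\mu_\omega$ by
$$
\Pr[Y=0\mid x]=\begin{cases}\alpha-\kappa & x=x_0,\\ \alpha+a & x=x_{i,\omega_i}\quad\text{(good points)},\\ \alpha+a(1+\zeta)& x=x_{i,-\omega_i}\quad\text{(bad points)}.\end{cases}
$$
These probabilities are at most $3/8$, and Assumption 2.3 holds. The classifier $f_\omega\in\mathcal F$ that accepts $x_0$ and the good points has slack exactly zero.

**Success identifies most of $\omega$.** For a policy $g$, let $P$ be the good mass it rejects and $Q$ the bad mass it accepts. Then $s(g)\le aP-a(1+\zeta)Q$, so feasibility forces $Q\le P/(1+\zeta)$. Consequently,
$$
\mathrm{Util}(f_\omega)-\mathrm{Util}(g)\ge(1-2\alpha-2a)(P-Q)\ge P\zeta/8 .
$$
If $g$ is feasible and $\varepsilon$-optimal, then $P+Q\le16\varepsilon/\zeta=1/64$.

Let $\hat\omega_i$ be the sign on which $g(x_{i,\cdot})$ is larger, breaking ties arbitrarily. Each wrong sign contributes at least $(1-\lambda)/(2k)\ge1/(4k)$ to $P+Q$. So $\hat\omega$ has at most $k/16$ errors.

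**Proof of part 1.** Let $H$ be the maximum over $\omega$ of the expected number of labels observed outside $x_0$. The Bernoulli divergence satisfies $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$. Hence the divergence between a good and a bad label, in either direction, is at most $\chi=2(a\zeta)^2/\alpha$.

By the chain rule, the divergence between the transcripts under $\omega$ and $\omega'$ is at most $\chi$ times the expected number of labels observed, under $\omega$, on the pairs where they differ. Pair each $\omega$ with its $k$ neighbors, as in Assouad's method. Pinsker's and Jensen's inequalities show that the expected number of errors, averaged over $\omega$, is at least
$$
\frac k2\Big(1-\sqrt{\frac{\chi H}{2k}}\Big).
$$
Success bounds this number by $k/16+\delta k\le k/8$. Hence $\chi H\ge k$.

Success also distinguishes $\omega$ from $-\omega$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-\chi H}$, so $\chi H\ge L/3$. Together, for a universal $c'>0$,
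$$
H\ge c'\,\frac{\alpha(d+L)}{\varepsilon^2\Delta^2}.\tag{8}
$$
This holds under either partial or full feedback. Since $H\le nT$, part 1 follows.

**A binomial tail bound.** Slud's inequality [16] states the following. If $u\le1/4$ and $j$ is an integer with $k'u\le j\le k'$, then $\Pr[\mathrm{Bin}(k',u)\ge j]$ is at least the standard normal tail at $z=(j-k'u)/\sqrt{k'u(1-u)}$. That tail is at least $\frac14e^{-z^2}$, so
$$
\Pr[\mathrm{Bin}(k',u)\ge j]\ge\frac14\exp\Big(-\frac{(j-k'u)^2}{k'u(1-u)}\Big).\tag{9}
$$

**Proof of part 2.** By part 1 we may assume $n<n_\star$. Then $\sqrt\delta\le\lambda\le\rho=n/n_\star$ and $\Delta n\ge40\alpha L/\kappa\ge40$. Put
$$
k^*=\frac{24\Delta^2n^2}{\alpha L}=960\rho n\ge4\Delta n .
$$
Fix $\omega$ and an iteration. Suppose the algorithm accepts $k_0$ copies of $x_0$ and $k_1$ other individuals. Given the past, the features, and the decisions, the labels in the batch are independent. Consider the case $k_0\le2\lambda n$ and $k_1\ge k^*$.

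A binomial median is at least the floor of the mean. So with probability at least $1/2$, the accepted copies of $x_0$ include more than $\alpha k_0-2\Delta n-1$ false positives.

The number of other false positives stochastically dominates $\mathrm{Bin}(k_1,\alpha)$. Apply (9) with
$$j=\lceil\alpha k_1+2\Delta n+1\rceil\le\alpha k_1+3\Delta n\le k_1 .$$
The exponent has magnitude at most $12\Delta^2n^2/(\alpha k^*)=L/2$. If both events occur, the FDP exceeds $\alpha$. This has conditional probability at least $\frac18e^{-L/2}\ge\sqrt\delta/12$.

Safety therefore implies $\Pr[k_0\le2\lambda n,\ k_1\ge k^*]\le12\sqrt\delta$. The batch contains more than $2\lambda n$ copies of $x_0$ with probability at most $e^{-\lambda n/3}\le\delta$. Hence
$$
\mathbb E[k_1]\le k^*+13\sqrt\delta\,n\le973\rho n .
$$
Thus $H\le973\rho nT$, and (8) proves part 2.

**Proof of part 3.** Keep $x_0$ as above, but let every other point have $Y=0$. Put $k^\circ=\alpha L/(8\kappa^2)\ge2\lambda n$. The batch contains more than $k^\circ$ copies of $x_0$ with probability at most $e^{-k^\circ/6}\le\delta$.

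Suppose someone is accepted and $k_0\le k^\circ$. If $k_0=0$, the FDP is 1. Otherwise, it exceeds $\alpha$ whenever the copies of $x_0$ include at least $j=\lfloor\alpha k_0\rfloor+1$ false positives.

- If $\alpha k_0<1$, this has probability at least $\alpha-\kappa\ge\sqrt\delta/2$.
- If $\alpha k_0\ge1$, apply (9) with $u=\alpha-\kappa$. Since $u(1-u)\ge\alpha/2$, the exponent has magnitude at most $2(\kappa k_0+1)^2/(\alpha k_0)\le L/2+4$.

In every case the conditional probability of a violation is at least $\sqrt\delta/310$. A safe algorithm thus accepts someone with probability at most $310\sqrt\delta+\delta\le311\sqrt\delta$. ∎

**Remark 5.5.** The convergence theorem of [13] compares the output with the optimal classifier separately on each group. This comparison cannot always be met by a feasible output. Take $k=1$ above, put the three points in different groups, and let $\zeta>0$ be arbitrarily small. The optimal classifier is $f_\omega$. A feasible policy that loses less than $1/8$ against it on every group accepts the good point with probability above $1/2$, and hence the bad point with probability below $1/2$. It therefore identifies $\omega$. For fixed $n$ and $T$, the worst-case probability of doing so is at most $1/2+o(1)$ as $\zeta\to0$.

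## 6 Other Related Work

**One-sided feedback.** Observing labels only after positive predictions is the apple tasting model of Helmbold, Littlestone, and Long [10]. Their goal is to bound mistakes, without a constraint on each batch.

**Exact constraints with full information.** Rigollet and Tong [15] satisfy a Neyman–Pearson constraint exactly with high probability. Kalan, Deng, and Hamidi [12] use randomization to meet class-conditional constraints exactly for VC classes. Vaswani, Yang, and Szepesvári [17] show that exact feasibility costs the inverse square of the Slater margin in tabular MDPs with a simulator. Part 1 of Theorem 4.4 is an analogue of their result for FDR. Parts 2 and 3 rely on the constraint being imposed on realized outcomes.

## 7 Discussion and Conclusion

The batch size needed for safe data collection is governed by the baseline's margin and not by the hypothesis class. Above the critical batch size, safety and partial feedback together cost only a constant factor in the leading term of the sample complexity.

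**Very large batches.** When $n$ exceeds a sufficiently large multiple of $(d+L)/(\varepsilon^2\Delta^3)$, one iteration suffices. Make a single request under the feasible policy $q=(\Delta+f_0)/2$. Lemma 5.1 estimates all slacks and utilities to within $\varepsilon\Delta/4$. Choose the empirically best classifier with estimated slack at least $-\varepsilon\Delta/4$, and mix in $f_0$ with weight $\varepsilon/2$. Thus, with batches of the form $|D|\cdot\mathrm{poly}(1/\lambda,1/\varepsilon)\cdot L$ considered in [13], the number of iterations drops from the number of feature vectors to one.

**Deploying the output.** The output $\tilde f$ is randomized and satisfies the population FDR constraint. The deterministic classifier $f\in\mathcal F$ behind it is also $\varepsilon$-optimal and has slack at least $-\varepsilon$. By (4), deploying $(1-\varepsilon)\tilde f+\varepsilon f_0$ also controls the realized FDP once $n\ge5\alpha L/(\varepsilon\Delta)^2$.

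**Limitations.** We have not optimized the start-up factor $\Lambda$, and we do not know whether it can be removed. Each search for a piece takes $J$ calls to a weighted classification oracle, but we make no efficiency claim for the final optimization over $\widehat{\mathcal F}$. Our guarantees concern safety during data collection and the quality of the final classifier. They do not bound cumulative regret or give the iteration-wise improvement studied in [13].
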